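# Adaptive Synchronization in Coupled Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wang and Slotine on synchronization in networks whose nodes estimate unknown parameters from their coupling forces. The network is connected and undirected, with constant symmetric positive definite gains, and the parameters enter linearly. We assume their eigenvalue condition, uniformly in time, and boundedness of the regressors along the solution, which is all we need from their hypothesis of bounded states. The proof exhibits two nonincreasing functions. It uses no eigenvalue perturbation theory, no bound on the state velocities, and no appeal to Barbalat's lemma.

## I. INTRODUCTION

Identical systems with diffusive couplings synchronize when the couplings dominate the instability of the individual dynamics [1]. Wang and Slotine [2, Theorem 4] showed that synchronization survives when a node does not know the parameters of the dynamics and estimates them from the forces exerted by its neighbors.

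Their proof, which also appears in [3], uses a Lyapunov function $V=E+A$, where $E$ measures disagreement and $A$ measures parameter error. They write $\dot V$ as a quadratic form with a state-dependent matrix, determine its sign by Weyl's theorem, and find its zeros by an eigenvector expansion. They then bound $\ddot V$ and apply Barbalat's lemma. For a related disturbance rejection problem with scalar weights, Kim and De Persis [4, Theorem 1] use a more direct spectral estimate, but still conclude by bounding the state velocities and applying Barbalat's lemma. Shim, Lee and Anderson [5] obtain exponential convergence for the same kind of adaptive law by a longer analysis, for scalar nodes under contraction and excitation assumptions.

In this paper, we observe that the inequality $\dot V\le0$ already controls the growth of $E$. It gives $\dot E\le-\dot A$, and $\dot A$ is just the bilinear term produced by the adaptive law. If the eigenvalue condition of [2] holds uniformly and the regressors are bounded, we obtain

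$$\dot V\le-cE,\qquad \dot E\le MV$$

with positive constants $c$ and $M$. Then $cE^2+MV^2$ is a second Lyapunov function, and synchronization follows because nonnegative nonincreasing functions have limits. There is no need to estimate $\dot x$ or $\ddot V$, or to establish uniform continuity.

The function $V$ is that of [2], and our spectral estimate is the standard Rayleigh quotient argument, as in [4]. That a one-sided derivative bound suffices for convergence is classical, going back at least to LaSalle [6] and Salvadori (see [7], and also [8]). Differentiating a power of a signal is a known device in this subject [9], [10]. The contribution here is the reduction of the network theorem to the two inequalities above, with an explicit second Lyapunov function that replaces any such convergence theorem.

Section II proves the two tools we need. Section III illustrates the argument on two coupled systems. Section IV proves the network theorem, using only Section II, and Section V concludes. The appendices show that two requirements of uniformity in time, left implicit in [2], cannot be dropped.

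## II. ANALYSIS TOOLS

Norms are Euclidean or induced by the Euclidean norm. Eigenvalues are numbered in increasing order, and $B_s$ denotes the symmetric part of a matrix $B$.

### A. Graph Theory Preliminaries

Take a connected undirected graph with $n\ge2$ nodes. Node $i$ carries a vector $x_i\in\mathbb R^m$, and $x$ denotes the stack of these vectors. Each link $(i,j)$ carries a constant symmetric positive definite gain $K_{ij}=K_{ji}$. The weighted Laplacian $L_{\mathcal K}$ is defined by

$$x^TL_{\mathcal K}\,y=\sum_{(i,j)}(x_i-x_j)^TK_{ij}(y_i-y_j),\tag{1}$$

where each link is counted once. Setting all gains to $I$ gives $L\otimes I$, where $L$ is the ordinary $n\times n$ Laplacian. Put

$$\mu=\lambda_{m+1}(L_{\mathcal K}),\qquad \nu=\lambda_n(L).$$

By (1) and connectedness, $L_{\mathcal K}$ and $L\otimes I$ are positive semi-definite with the same $m$-dimensional kernel $\{x_1=\dots=x_n\}$. Hence $\mu>0$, and on the orthogonal complement of this kernel we have $L_{\mathcal K}\ge\mu I$ and $L\otimes I\le\nu I$. Therefore

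$$L\otimes I\le\frac{\nu}{\mu}L_{\mathcal K},\qquad 
\mu L_{\mathcal K}\le L_{\mathcal K}^2\le\lambda_{\max}(L_{\mathcal K})\,L_{\mathcal K}.\tag{2}$$

### B. Two Monotone Functions

**Lemma 1.** *Let $E,V:[0,\infty)\to[0,\infty)$ be differentiable. If $\dot V\le-cE$ and $\dot E\le MV$ for constants $c,M>0$, then $E(t)\to0$.*

**Proof.** The function $V$ is nonincreasing. So is $U=cE^2+MV^2$, because

$$\dot U=2cE\dot E+2MV\dot V\le 2cMEV-2cMVE=0.$$

Both are nonnegative, so both converge, and hence so does $E=\sqrt{(U-MV^2)/c}$. If its limit were positive, $\dot V\le-cE$ would drive $V$ below zero. $\square$

## III. ADAPTATION IN TWO COUPLED SYSTEMS

The argument is easiest to see on the pair of systems in [2, Theorem 3]:

$$\begin{aligned}
\dot x_1&=h(x_1,a,t)+g(x_1,x_2,t),\\
\dot x_2&=h(x_2,a,t)+W\tilde a+g(x_1,x_2,t),\\
\dot{\hat a}&=PW^T\tilde x .
\end{aligned}$$

Here $\tilde x=x_1-x_2$, $\tilde a=\hat a-a$ and $W=W(x_2,t)$. The parameter $a$ and the symmetric matrix $P>0$ are constant, and $h$ is continuously differentiable in the state.

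**Theorem 1.** *Suppose $(\partial h/\partial x)_s\le-\beta I$ everywhere, for a constant $\beta>0$. Then $\tilde x\to0$ along every solution on $[0,\infty)$ for which $W$ is bounded.*

**Proof.** Let $E=\frac12\|\tilde x\|^2$, $A=\frac12\tilde a^TP^{-1}\tilde a$ and $V=E+A$. Then

$$\dot V=\tilde x^T\big(h(x_1,a,t)-h(x_2,a,t)\big)\le-2\beta E.$$

Consequently

$$\dot E\le-\dot A=-\tilde x^TW\tilde a\le E+\|WP^{1/2}\|^2A,$$

which is at most a constant times $V$. Lemma 1 applies. $\square$

## IV. ADAPTATION IN GENERAL NETWORKS

### A. Main Result

Consider the graph and gains of Section II-A. The uncoupled dynamics $f(x,a,t)$ is continuously differentiable in $x$, and depends on a constant parameter vector $a$ through a regressor $W$:

$$f(x,\hat a,t)=f(x,a,t)+W(x,t)(\hat a-a).$$

With $\mathcal N_i$ the set of neighbors of node $i$, the coupling forces are

$$u_i=\sum_{j\in\mathcal N_i}K_{ij}(x_j-x_i),\qquad\text{that is,}\qquad u=-L_{\mathcal K}x.$$

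Let $\Omega$ be any set of nodes, each of which uses its own estimate $\hat a_i$ in place of $a$. Write $f_i=f(x_i,a,t)$, $W_i=W(x_i,t)$ and $\tilde a_i=\hat a_i-a$. The network is

$$\begin{aligned}
\dot x_i&=f_i+u_i &&(i\notin\Omega),\\
\dot x_i&=f_i+u_i+W_i\tilde a_i,\qquad \dot{\hat a}_i=P_iW_i^Tu_i &&(i\in\Omega),
\end{aligned}\tag{3}$$

with constant symmetric $P_i>0$. On each link we have $f_i-f_j=\Lambda_{ij}(x_i-x_j)$, where

$$\Lambda_{ij}=\int_0^1\frac{\partial f}{\partial x}\big(x_j+\chi(x_i-x_j),a,t\big)\,d\chi .$$

**Theorem 2.** *Consider a solution of the connected network (3) on $[0,\infty)$ along which*

$$\frac{\lambda_{m+1}^2(L_{\mathcal K})}{\lambda_n(L)}>\sup_{t\ge0}\,\max_{(i,j)}\,\lambda_{\max}\big((K_{ij}\Lambda_{ij})_s\big).\tag{4}$$

*If the regressors $W_i$, $i\in\Omega$, are bounded along this solution, then $x_i-x_j\to0$ for all $i,j$. In particular, the conclusion holds if the states are bounded and $W$ is bounded on bounded sets of states, uniformly in $t$.*

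**Proof.** Define

$$E=\tfrac12\,x^TL_{\mathcal K}x,\qquad A=\tfrac12\sum_{i\in\Omega}\tilde a_i^TP_i^{-1}\tilde a_i,\qquad V=E+A.$$

Let $\bar\lambda$ be the larger of $0$ and the right side of (4). Then $c=2(\mu-\bar\lambda\nu/\mu)$ is positive.

We have $\dot E=-u^T\dot x$ and $\dot A=\sum_{i\in\Omega}u_i^TW_i\tilde a_i$, so the parameter errors cancel in $\dot V$. By (1) and (2),

$$\begin{aligned}
\dot V&=\sum_{(i,j)}(x_i-x_j)^TK_{ij}\Lambda_{ij}(x_i-x_j)-\|u\|^2\\
&\le\bar\lambda\,x^T(L\otimes I)x-x^TL_{\mathcal K}^2x\ \le\ -cE.
\end{aligned}\tag{5}$$

In particular $\dot V\le0$, and therefore

$$\dot E\le-\dot A\le\tfrac12\|u\|^2+\tfrac12\sum_{i\in\Omega}\|W_i\tilde a_i\|^2\le ME+MA=MV,\tag{6}$$

where $M$ is any constant that bounds $\lambda_{\max}(L_{\mathcal K})$ and all the $\|W_iP_i^{1/2}\|^2$.

Lemma 1 gives $E\to0$. By (1), $x_i-x_j\to0$ on every link, and by connectedness the same holds for every pair of nodes. $\square$

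*Remarks:*

- Theorem 4 of [2] is the case of one adaptive node and bounded states, with the same threshold and the same matrix gains. Its statement does not spell out that the margin in (4) and the bound on $W$ are uniform in time. Its proof uses the first to pass from $\dot V\to0$ to agreement, and the second to bound $\ddot V$. The appendices show that the statement is false if either is omitted.

- Suppose the dynamics is time-invariant, $W$ is continuous, and the strict inequality holds at every state. Then both uniformity requirements follow by compactness along any bounded solution.

- Condition (4) is used only in (5). If the gains are scalar multiples of $I$ and $(\partial f/\partial x)_s\le\rho I$ everywhere, the sum in (5) is at most $2\rho E$. Thus (4) may be replaced by $\mu>\rho$, with $c=2(\mu-\rho)$. For a common gain $\kappa$ this reads $\kappa>\rho/\lambda_2(L)$, without the extra factor $\lambda_n(L)/\lambda_2(L)$ in [2]. The same threshold appears for the controllers of [4].

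**Example 4.1.** Let $m=1$ and $f(x,a)=a_1+a_2\sin x$, so that $W=[\,1\ \ \sin x\,]$ is bounded. The right side of (3) grows at most linearly, so solutions exist for all time. By the last remark, they synchronize if $\mu>|a_2|$. If moreover $a_1>|a_2|$ and some node $j$ is not adaptive, then $\dot x_j\ge a_1-|a_2|+u_j$ with $u_j\to0$. The states then tend to infinity together, a case excluded by the hypothesis of bounded states. $\square$

### B. Networks with a Power Leader

The same proof covers the leader combination of [2]. Number the nodes of the connected graph $0,1,\dots,n$. Make node $0$ a power leader by deleting $u_0$ from its state equation in (3). If $0\in\Omega$, it still uses $u_0$ in its adaptive law.

Let $C$ be $L_{\mathcal K}$ with block row and column $0$ removed. Let $L_{\mathcal K\Lambda}$ be the matrix defined by (1) with the weights $(K_{ij}\Lambda_{ij})_s$. Consider a solution on $[0,\infty)$ with bounded regressors, along which the condition of [2] holds with a constant margin $\delta>0$:

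$$\lambda_{\min}^2(C)-\lambda_{\max}(L_{\mathcal K\Lambda})\ge\delta .$$

Stack the differences $x_i-x_0$, $i\ge1$, into a vector $y$. Both Laplacians annihilate synchronized vectors, so we may replace $x$ by $(0,y)$ when applying them. This gives $2E=y^TCy$ and $(u_1,\dots,u_n)=-Cy$, and connectedness gives $C>0$. The computation (5) becomes

$$\dot V=x^TL_{\mathcal K\Lambda}x-\|Cy\|^2\le-\delta\|y\|^2\le-\frac{2\delta}{\lambda_{\max}(C)}\,E .$$

Inequality (6) is unchanged, so by Lemma 1 all $n+1$ states converge together.

## V. CONCLUDING REMARKS

Under the uniform eigenvalue condition and with bounded regressors, adaptive synchronization follows from the monotonicity of $V$ and $cE^2+MV^2$. The uncoupled vector field enters the proof once, through a one-sided estimate on each link. Parameter convergence under persistent excitation and semi-definite couplings, which [2] discusses separately from its theorem, are not treated here.

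## VI. APPENDICES

These examples are not used in the proofs. Both have two scalar nodes, with $K_{12}=1$, $\Omega=\{1\}$ and $P_1=1$, so the left side of (4) equals $2$.

### A. The Margin Must Be Uniform

Take $f=(2-e^{-t})x$ and $W=0$. Then $K_{12}\Lambda_{12}=2-e^{-t}<2$ at every state and time. Nevertheless $x_1=-x_2=\exp(e^{-t})$ is a bounded solution, and $x_1-x_2\to2$.

### B. The Regressor Bound Must Be Uniform

Take $f=-x+w(t)a$ with true value $a=0$. Then $\Lambda_{12}=-1$, so (4) holds. With $z=x_1-x_2$, the network is

$$\dot z=-3z+w\hat a,\qquad \dot{\hat a}=-wz,\qquad \dot x_2=-x_2+z.$$

Choose a smooth function $\theta$ that equals $\pi/2$ at each integer $k\ge1$ and vanishes outside the intervals $|t-k|\le2^{-k-1}$. These intervals have total length $1$. Set

$$w=\dot\theta+3\sin\theta\cos\theta,\qquad r(t)=\exp\Big(-3\int_0^t\sin^2\theta(s)\,ds\Big).$$

Differentiation shows that $z=r\sin\theta$ and $\hat a=r\cos\theta$ solve the first two equations. Both are bounded, hence so are $x_2$ and $x_1$, and all the data are smooth. Yet $z(k)=r(k)\ge e^{-3}$ for every $k\ge1$.
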